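# THE REGRET OF ADAPTIVE AGE REPLACEMENT UNDER AN ARBITRARY UNKNOWN FAILURE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regret of adaptive age replacement, that is, the expected excess cost over $T$ cycles, when the failure distribution $F$ is unknown and planned replacements censor the lifetimes. For a bounded range of ages and known $T$, we construct a policy whose regret at each $F$ is at most a constant multiple of an explicit functional $\Phi_T(F)$. Local lower bounds match this functional up to a constant factor and an additive $O(\log^2T)$. The constants depend only on the cost ratio and on a lower bound for the truncated mean life. For unrestricted ages and any prescribed moment condition stronger than a finite mean, one policy has regret $o(\sqrt T)$ at every $F$ of positive mean satisfying that condition. No fixed faster rate holds for all $F$, even for bounded lifetimes.

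## 1. Introduction

Kurano [12] constructed average-optimal adaptive policies for semi-Markov decision processes (semi-MDP's) with a compact parameter space. Adapting an idea of Fox and Rolph [6], he forces an informative action at sparse times and estimates the parameter from those times alone. His example is age replacement with an unknown failure distribution, where the forced action is to run the unit to failure.

Average-optimality says that the loss from not knowing the parameter is $o(T)$, but it does not measure that loss. For finite Markov chains with a finite-dimensional parameter, Mandl [15] gave conditions under which the loss is negligible even on the scale $\sqrt T$ of the central limit theorem. We ask whether this is possible in Kurano's example, and how large the loss is at a given distribution. There the parameter is infinite-dimensional, and an action reveals nothing about larger ages.

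Arunkumar [1] estimated the optimal age from complete lifetimes. Bather [3] gave an average-optimal sequential policy, and Frees and Ruppert [8] treated smooth distributions by stochastic approximation. For related problems with one-sided observations, regret of order $\sqrt T$ up to logarithms was obtained by Cesa-Bianchi, Gentile and Mansour [5], Zhao and Chen [18], and Zhang et al. [17]. Ganesaraman and Kulkarni [9] study regret in block replacement with finitely many intervals. For classification from complete data, excess risk $o(n^{-1/2})$ at each fixed distribution is studied by Hanneke and Xu [10].

In this paper we assume no smoothness, continuity or ageing property of $F$, and no compactness of the parameter space. We prove the following.

1. For bounded ages and a known horizon, one policy has regret $O(\Phi_T(F))$, where $\Phi_T$ is defined by (2.2). This is $O(\sqrt T)$ in general, and $O(T^{1/3})$ at a unique interior optimum where the failure rate is smooth with positive slope.
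2. Both terms of $\Phi_T$ are needed, in the local senses of Theorem 5.1 and up to an additive $O(\log^2T)$.
3. For unrestricted ages and an unknown horizon, one policy has regret $o(\sqrt T)$ at every $F$ of positive mean satisfying a prescribed moment condition. Kurano's uniform integrability assumption supplies such a condition. If the optimal age is unique and its cycle length has finite variance, the cost obeys the same central limit theorem as with $F$ known.
4. The rate $o(\sqrt T)$ cannot be replaced by a fixed faster rate, and a finite mean alone permits no rate at all. Policies that learn only from forced choices cannot attain any fixed rate below $T^{2/3}$ for all bounded lifetimes.

The upper bound for bounded actions holds for a general control-limit model with one state. Semi-MDP's with several states are not treated.

Several devices are borrowed. Using the most informative surviving action comes from [5, 18], the confidence level $\log(T/n)$ from [2, 13], and localization by the variance from empirical risk minimization (see [11]). The lower bounds adapt the two-point benchmark of [4], the change of measure of [14] and a category argument as in [7]. The main new step is Lemma 4.1. Our test compares ages at all scales with no correction for multiplicity, so it may well discard the optimal age. The lemma shows that the resulting loss is small at every distribution.

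Section 2 gives the model and Section 3 the test. Section 4 constructs the policy and bounds its regret. Section 5 proves the lower bounds, and Section 6 treats unrestricted ages.

## 2. Replacement Model with an Unknown Law

In cycle $t$ we choose a limit $a_t\in[0,1]$, using past observations and possibly randomization. The cycle costs $A_t(a_t)$ and lasts $B_t(a_t)$.

**Condition 1.** The pairs $(A_t,B_t)$ are independent copies of a pair $(A,B)$ of nondecreasing random functions on $[0,1]$. Here $A$ is left-continuous, $B$ is continuous, $c\le A\le1$ for a known $c\in(0,1)$, $0\le B\le 1$, and $EB(1)>0$.

**Condition 2.** The limit $a_t$ reveals $A_t$ and $B_t$ on $[0,a_t]$.

The unknown parameter is the law of $(A,B)$. *Age replacement* is the case

$$A(a)=c+\bar c\,I\{X<a\},\qquad B(a)=\min(X,a),\qquad \bar c=1-c,$$

where the lifetime $X$ has distribution $F$ and $c$ is the ratio of planned to failure cost. The limit may also refer to a continuous, strictly increasing wear index in place of age.

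Let $\alpha(a)=EA(a)$, $\beta(a)=EB(a)$ and $h=\max_a\beta(a)/\alpha(a)$. The optimal cost per unit time is $g=1/h$, and $c\le g\le1/\beta(1)$. The function

$$\Delta(a)=h\alpha(a)-\beta(a)$$

is nonnegative and lower semicontinuous. Its zeros are the optimal limits, and $a^*$ denotes the largest one. The *regret* of a policy is

$$R_T=E\sum_{t=1}^T\{A_t(a_t)-gB_t(a_t)\}=g\,E\sum_{t=1}^T\Delta(a_t).$$

Define

$$\rho(b,a)=|\alpha(a)-\alpha(b)|+|\beta(a)-\beta(b)|.$$

Then $\rho\le2$, $\rho$ is additive along ordered triples, and $|\Delta(a)-\Delta(b)|\le\rho(b,a)/c$.

**Definition.** Let $\Lambda_T$ be the least $\Lambda\ge1$ such that

$$\rho(a^*,a)\le\Lambda\Delta(a)+\Lambda^2/T\quad\text{for all }a. \tag{2.1}$$

Let $w(\delta)=\max\{\rho(a^*,a):a\ge a^*,\ \Delta(a)\le\delta\}$. With $\delta_k=2^k\Lambda/T$, put

$$\varphi_T(\Lambda)=\Lambda+\sum_{k\ge0}(k+1)\frac{w(\delta_k)}{\delta_k},\qquad \Phi_T=\inf_{\Lambda\ge\Lambda_T}\varphi_T(\Lambda). \tag{2.2}$$

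The first term measures the difficulty of locating the optimum. The second involves only limits above $a^*$, and measures the cost of checking that none of them is better. Taking $\Lambda=\sqrt{2T}$ gives $\Lambda_T\le\sqrt{2T}$ and $\Phi_T\le5\sqrt{2T}$.

**Lemma 2.1.** For each law and each $r>0$ there is a $\delta>0$ such that $\Delta(a)\le\delta$ implies $\rho(a,o)\le r$ for some optimal limit $o$.

Proof: Suppose that $\Delta(a_k)\to0$ and $a_k\to o$. Lower semicontinuity gives $\Delta(o)=0$. Since $\beta(a_k)\to\beta(o)$, it follows that $\alpha(a_k)\to\alpha(o)$. The lemma follows by compactness. Q.E.D.

## 3. The Comparison Test and Related Results

In Sections 3 and 4, $C$ denotes constants depending only on $c$.

Let $\hat\alpha,\hat\beta$ be the averages of $n$ independent copies of $A,B$. Put

$$\zeta=\sup|\hat\alpha-\alpha|+\sup|\hat\beta-\beta|.$$

Let $W(b,a)$ be the sum of the absolute increments of $\hat\alpha-\alpha$ and $\hat\beta-\beta$ between $b$ and $a$, and let

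$$N(b,a)=W(b,a)+\zeta\rho(b,a).$$

These quantities are defined on all of $[0,1]$, whether observed or not.

**Lemma 3.1.** Fix $o\in[0,1]$, and let $r_i=2^i/n$ for $i\ge0$. There are random variables $Z_i\ge1$ with $P(Z_i>x)\le Ce^{-x}$ such that

$$N(o,a)\le C\{\sqrt{r_iZ_i/n}+Z_i/n\}\quad\text{whenever }\rho(o,a)\le r_i .$$

Proof: Let $Y_1,\dots,Y_n$ be independent copies of a nondecreasing $[0,1]$-valued random function on an interval, with $\sup_aEY_1(a)\le r$. If $U_t$ are independent uniform variables, then $Y_t(a)=E[I\{U_t<Y_t(a)\}\mid Y_t]$. The sets $\{t:U_t<Y_t(a)\}$ are nested in $a$. The size $J$ of their union is binomial with mean at most $nr$.

Let $S_k$ be an independent simple random walk. Jensen's inequality, symmetrization and Lévy's inequality give, for $0<s\le1$,

$$E\exp\Big(s\sup_a\Big|\sum_t(Y_t(a)-EY_t(a))\Big|\Big)\le E\exp\big(2s\max_{k\le J}|S_k|\big)\le4E(\cosh2s)^J\le4e^{3s^2nr}.$$

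Hence the supremum exceeds $4\sqrt{nrx}+2x$ with probability at most $4e^{-x}$.

Apply this with $r=r_i$ to the absolute increments of $A$ and $B$ on each side of $o$, reversing the order on the left. Apply it with $r=1$ to $A$ and $B$ themselves. Let $Z_i$ be the least $x\ge1$ for which all six bounds hold. Since $\rho\le\min(2,\sqrt{2\rho})$, the term $\zeta\rho$ also has the stated size. Q.E.D.

Suppose now that $n$ cycles have been run with limit $u$, and let $\lambda\ge1/n$. On $[0,u]$ define

$$\hat h=\max_{a\le u}\hat\beta(a)/\hat\alpha(a),\qquad\hat\Delta=\hat h\hat\alpha-\hat\beta,$$

and let $\hat\rho$ be the empirical version of $\rho$. Put $\tau(x)=\sqrt{\lambda x}+\lambda$.

**Definition.** For $b<a\le u$, we say that $b$ *beats* $a$ if

$$\hat\Delta(a)-\hat\Delta(b)>\tau(\hat\rho(b,a)).$$

The *updated limit* $u'$ is the largest unbeaten limit in $[0,u]$.

The limit $0$ is unbeaten, and by left-continuity the supremum of the unbeaten limits is unbeaten. Thus $u'$ exists. By Condition 2 it depends only on observed data. In age replacement it suffices to compare the observed failure times and $u$ with one another.

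**Lemma 3.2.**

(a) If $o\le u'$ is optimal, then $\Delta(u')\le C\{N(o,u')+\sqrt{\lambda\rho(o,u')}+\lambda\}$.

(b) If $u'<o\le u$, then $\Delta(u')\le\Delta(o)+CN(u',o)$, and there is a $b\le u'$ with

$$\Delta(b)+\sqrt{\lambda\rho(b,o)}+\lambda/2\le\Delta(o)+CN(b,o). \tag{3.1}$$

Proof: For $b<a\le u$,

$$\hat\Delta(a)-\hat\Delta(b)=\Delta(a)-\Delta(b)+(\hat h-h)(\alpha(a)-\alpha(b))+\epsilon,\qquad|\epsilon|\le W(b,a)/c. \tag{3.2}$$

We always have $\hat h\le h+\zeta/c^2$. If $[0,u]$ contains an optimal limit, we also have $\hat h\ge h-\zeta/c^2$. Since $|\hat\rho-\rho|\le W$,

$$|\sqrt{\lambda\hat\rho}-\sqrt{\lambda\rho}|\le(\lambda+W)/2. \tag{3.3}$$

Part (a) follows because $o$ does not beat $u'$.

For (b), note that beating is transitive, since $\hat\rho$ is additive and $\tau$ is subadditive. Each step to a beating limit lowers the bounded function $\hat\Delta$ by more than $\lambda$, so chains of such steps terminate. Hence $o$ is beaten by an unbeaten $b$, and $b\le u'$. As $b$ does not beat $u'$,

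$$\hat\Delta(u')\le\hat\Delta(b)+\tau(\hat\rho(b,o))<\hat\Delta(o).$$

Both assertions follow from (3.2), (3.3) and the upper bound on $\hat h$. Q.E.D.

## 4. Adaptive Policy and Its Regret

For a horizon $T$, the policy $\pi_T$ proceeds in phases $j=0,1,\dots$ and stops after $T$ cycles. It starts with $u_0=1$. Phase $j$ consists of $n_j=2^j$ cycles with limit $u_j$. The next limit $u_{j+1}$ is the updated limit computed from this phase, with

$$\lambda=\kappa L_j/n_j,\qquad L_j=\log(eT/n_j).$$

The constant $\kappa\ge1$ is fixed in the next lemma. Let

$$D_j=\Delta(\min(u_j,a^*))$$

be the loss caused by having moved below $a^*$.

**Lemma 4.1.** There is a $\kappa$, depending only on $c$, such that for every $\Lambda\ge\Lambda_T$ and every phase $j$,

$$ED_j\le C(n_j/T)^2\Lambda/T.$$

Proof: Condition on the phases before $j$. Write $n,L,u,u',D,D'$ for $n_j,L_j,u_j,u_{j+1},D_j,D_{j+1}$. Apply Lemma 3.1 with $o=\min(u,a^*)$, and put $\sigma_i=\sqrt{r_i/n}=2^{i/2}/n$. The constants in this proof do not depend on $\kappa$.

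If $u'\ge o$, then $D'=D$. Suppose that $u'<o$, so that $D'=\Delta(u')$. Take $b$ from Lemma 3.2(b) and write $\rho=\rho(b,o)$. Let $i$ be the least index with $\rho\le r_i$, so that $r_i\le2\rho+1/n$. Since $b\le u'<o$, Lemmas 3.1 and 3.2 give

$$\max\{\Delta(b),D'\}\le D+CZ_i\sigma_i,\qquad N(b,o)\le C\{\sqrt{\rho Z_i/n}+Z_i/n\}. \tag{4.1}$$

We derive two restrictions on $i$.

First, suppose that $Z_i\le\kappa L/C_0$, where $C_0$ is a sufficiently large constant. Then the last term of (3.1) is at most $\frac12\sqrt{\lambda\rho}+\lambda/4$. Since $\Delta(b)\ge0$ and $\lambda\ge1/n$, we get

$$D\ge\tfrac12\sqrt{\lambda\rho}+\lambda/4\ge\sigma_i/4 .$$

Second, since $b<o\le a^*$, (2.1) and (4.1) give in all cases

$$n\sigma_i^2\le2\rho(b,a^*)+1/n\le2\Lambda(D+CZ_i\sigma_i+\Lambda/T)+1/n .$$

Put $H=D+\Lambda/n$. Then $\sigma_i^2\le CH^2+CHZ_i\sigma_i$, so that $\sigma_i\le CZ_iH$. In particular $\sigma_i\le CZ_i^2\min(\sigma_i,H^2/\sigma_i)$.

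Inserting both restrictions into (4.1), we obtain

$$D'\le D+C\sum_{i:\ \sigma_i\le4D}Z_i\sigma_i+C\sum_iZ_i^3\,I\{Z_i>\kappa L/C_0\}\min(\sigma_i,H^2/\sigma_i).$$

The sequence $\sigma_i$ is geometric. Thus the first sum has mean at most $CD$, and $\sum_i\min(\sigma_i,H^2/\sigma_i)\le CH$. By the tail bound on $Z_i$, there is a $C_1\ge1$ with

$$ED_{j+1}\le C_1ED_j+Ce^{-\kappa L_j/(2C_0)}\Lambda/n_j .$$

Choose $p\ge2$ with $2^p\ge2C_1$, and let $\kappa=2C_0(p+1)$. The last term is then at most $C(n_j/T)^p\Lambda/T$. Since $D_0=0$, induction gives $ED_j\le C(n_j/T)^p\Lambda/T$. Q.E.D.

**Theorem 4.1.** Under Conditions 1 and 2, for every law and every $T$,

$$R_T(\pi_T)\le Cg\,\Phi_T,$$

where $C$ depends only on $c$.

Proof: Fix $\Lambda\ge\Lambda_T$ and put $w_k=w(\delta_k)$. For $k\ge1$, let $\mathcal E_{jk}$ be the event that $u_{j+1}\ge a^*$ and $\delta_{k-1}<\Delta(u_{j+1})\le\delta_k$. Then

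$$\Delta(u_{j+1})\le D_{j+1}+\delta_0+\sum_{k\ge1}\delta_kI(\mathcal E_{jk}).$$

By Lemma 4.1,

$$R_T/g\le C\Lambda+2\sum_{k\ge1}\delta_k\sum_jn_jP(\mathcal E_{jk}). \tag{4.2}$$

On $\mathcal E_{jk}$ we have $\rho(a^*,u_{j+1})\le w_k$, and hence $\delta_k\le2w_k/c$. So we may assume $w_k>0$. Apply Lemma 3.1 to phase $j$ with $o=a^*$, and let $Z=Z_i$ for the least $i$ with $w_k\le r_i$. On $\mathcal E_{jk}$, Lemma 3.2(a) gives

$$\delta_k\le C\{\sqrt{w_k(Z+L_j)/n_j}+(Z+L_j)/n_j\}.$$

Together with $\delta_k\le2w_k/c$, this yields $n_j\le C\nu(Z+L_j)$, where $\nu=w_k/\delta_k^2$.

If $n_j\le2C\nu L_j$, then either $n_j\le\nu$ or $n_j\le2C\nu\log(eT/\nu)$. Also $\sum_jn_jP(Z\ge n_j/(2C\nu))$ is at most a constant times $\nu$. Therefore

$$\sum_jn_jP(\mathcal E_{jk})\le C\nu\log(e+T/\nu).$$

With $q=w_k/\delta_k$ we have $T/\nu=2^k\Lambda/q$, and so

$$\delta_k\nu\log(e+T/\nu)\le q\log4^k+q\log(e+2^{-k}\Lambda/q)\le(2k+1)q+2^{-k}\Lambda .$$

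Summing in (4.2) gives $R_T/g\le C\varphi_T(\Lambda)$. Q.E.D.

**Remark 4.1.** The following cases are read off from (2.1), (2.2) and Lemma 2.1. The policy is the same in all of them.

(i) If $\rho(a^*,a)=O(\Delta(a)^\gamma)$ with $0<\gamma<1$, then $\Phi_T=O(T^{(1-\gamma)/(2-\gamma)})$. If $\gamma=1$, then $\Phi_T=O(\log^2T)$.

(ii) In age replacement, suppose that $a^*\in(0,1)$ is the unique optimum, and that the failure rate is continuously differentiable near $a^*$ with positive derivative at $a^*$. Then $\gamma=1/2$, and $\Lambda_T$ and $\Phi_T$ are of order $T^{1/3}$.

(iii) If $F$ has finite support and a unique optimal age, then $\Phi_T=O(\log T)$.

(iv) Let $X=1/2$ with probability $c+\delta$ and $X=1$ otherwise, where $T^{-1/2}\le\delta\le\bar c/2$. Then $\Lambda_T$ is of order $1/\delta$, while $\Phi_T$ is of order $\delta^{-1}\log(eT\delta^2)$.

If two optimal limits have positive distance $\rho$, then $\Phi_T$ is of order $\sqrt T$. At such a law the policy does better than Theorem 4.1 indicates.

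**Theorem 4.2.** Under Conditions 1 and 2, $R_T(\pi_T)=o(\sqrt T)$ for every fixed law.

Proof: In phase $j$, let $\omega(r)=\sup\{N(b,a):\rho(b,a)\le r\}$ for $0<r\le2$. Cover $[0,1]$ by at most $1+2/r$ balls of $\rho$-radius $r$, and apply Lemma 3.1 at their centres. With $\ell=\log(e+1/r)$ this gives

$$E\omega(r)\le C\{\sqrt{r\ell/n_j}+\ell/n_j\}.$$

If $u_{j+1}$ is within $r$ of an optimal limit $o$, then

$$\Delta(u_{j+1})\le D_j+Y_j(r),\qquad Y_j(r)=C\{\omega(r)+\sqrt{\lambda r}+\lambda\}. \tag{4.3}$$

For $o\le u_{j+1}$ this is Lemma 3.2(a). For $o>u_{j+1}$, put $o'=\min(o,u_j)$, so that $\Delta(o')\le D_j$. Then either $u_{j+1}=o'$, or Lemma 3.2(b) applies to $o'$.

Fix $M>1$. Inequality (4.3) always holds with $r=2$. By Lemma 4.1 with $\Lambda=\sqrt{2T}$,

$$\sum_{j:\ n_j\le T/M}n_jE\Delta(u_{j+1})\le C\sqrt{(T/M)\log(eM)}+O(\log^2T). \tag{4.4}$$

For the remaining phases, fix $r$ and take $\delta$ from Lemma 2.1. If $\Delta(u_{j+1})\le\delta$, then (4.3) holds. If $\Delta(u_{j+1})>\delta$ and $Y_j(2)\le\delta/2$, then $\Delta(u_{j+1})\le2D_j$. Finally, $P(Y_j(2)>\delta/2)=O(1/T)$ by Chebyshev's inequality. Thus

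$$ED_{j+1}\le E\Delta(u_{j+1})\le2ED_j+C_M\sqrt{r\ell/T}+O(1/T),$$

where $C_M$ depends only on $c$ and $M$.

There are at most $1+\log_2M$ such phases. In the first of them, $ED_j\le CM^{-2}T^{-1/2}$ by Lemma 4.1. Hence in all of them

$$\sqrt T\,E\Delta(u_{j+1})\le C/M+C_M\sqrt{r\ell}+o(1).$$

Combine this with (4.4), and let $T\to\infty$, $r\to0$ and $M\to\infty$, in that order. Q.E.D.

## 5. Age Replacement: Lower Bounds

We now consider age replacement with ages in $[0,1]$ and $E\min(X,1)\ge m>0$. Constants may depend on $c$ and $m$. Quantities without a subscript refer to $F$.

The policy that always uses $a^*$ has no regret at $F$. A lower bound must therefore involve nearby distributions, which the next lemma supplies.

**Lemma 5.1.** There is a constant $M_0\ge2$ with the following property. Let $b<a$, let $\Delta(b),\Delta(a)\le\delta$, and suppose that $\rho=\rho(b,a)\ge M_0\delta>0$. Then there is a function $f$ of $X$, vanishing on $\{X<b\}$, with

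$$|f|\le\tfrac12,\qquad Ef=0,\qquad E|f|\le C\delta,\qquad Ef^2\le C\delta^2/\rho,$$

such that the distributions $dG_\pm=(1\pm f)\,dF$ satisfy

$$\Delta_{G_+}\ge\delta\ \text{ on }[0,b],\qquad\Delta_{G_+}+\Delta_{G_-}\ge\delta\ \text{ on }[0,1].$$

Proof: Let

$$Y=h\bar c\,I\{b\le X<a\}-(\min(X,a)-b)^+,\qquad q=P(b\le X<a).$$

Then $EY=\Delta(a)-\Delta(b)$, $|Y|\le1/c$ and $E|Y|\le\rho/c$. Since $\beta(a)-\beta(b)=h\bar cq-EY$, we have $\rho\le Cq+\delta$. Hence $q\ge\rho/C$.

Put $\theta=h\bar c/2$, $z=\min(a,b+\theta)$ and $q_1=P(b\le X<z)$. On $\{b\le X<z\}$ we have $Y\ge\theta$. If $z=a$, then $q_1=q$. Otherwise

$$-\delta\le\Delta(z)-\Delta(b)\le2\theta q_1-\theta P(X\ge z),$$

so that $q\le3q_1+\delta/\theta$.

Let $Y^\circ=(Y-E[Y\mid X\ge b])I\{X\ge b\}$. For large $M_0$,

$$v=E(Y^\circ)^2\ge\theta^2q_1-\delta^2/q\ge\rho/C .$$

Take $f=-(1+2/c^2)\delta Y^\circ/v$. The four stated properties of $f$ follow when $M_0$ is large.

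Use the subscripts $\pm$ for $G_\pm$. On $[0,b]$ we have $\alpha_\pm=\alpha$ and $\beta_\pm=\beta$. Moreover,

$$h\alpha_+(a)-\beta_+(a)=\Delta(a)+E[fY]\le-2\delta/c^2 .$$

Hence $h_+\ge h+2\delta/c^2$, which gives the first inequality. Also $h_-\ge\beta(b)/\alpha(b)\ge h-\delta/c$. Therefore

$$\Delta_++\Delta_-=(h_+-h)\alpha_++(h_--h)\alpha_-+2\Delta\ge\delta/c .$$

Q.E.D.

The Kullback–Leibler divergence between any two of $F,G_+,G_-$ is at most their $\chi^2$ divergence, and hence at most $C\delta^2/\rho$. We use the Bretagnolle–Huber inequality ([16], Lemma 2.6) in the following form. If $U,V\ge0$ and $U+V\ge x$, then

$$E_PU+E_QV\ge x\int\min(dP,dQ)\ge\tfrac x2e^{-KL(P,Q)}. \tag{5.1}$$

In particular, suppose that an age $\hat a$ is chosen from complete lifetimes, whose number is independent of them and has mean at most $n$. Then

$$E_{G_+}\Delta_{G_+}(\hat a)+E_{G_-}\Delta_{G_-}(\hat a)\ge\tfrac\delta2e^{-Cn\delta^2/\rho}. \tag{5.2}$$

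**Theorem 5.1.** Let $E\min(X,1)\ge m$ under $F$. Let $\mathcal N$ be the set of distributions $G$ with density $1/2\le dG/dF\le3/2$. For every $T$ the following hold, with $C$ depending only on $c$ and $m$.

(a) $F$ is the midpoint of two distributions $G_\pm\in\mathcal N$ such that every policy $\pi$ satisfies

$$R_T(\pi,G_+)+R_T(\pi,G_-)\ge\Lambda_T(F)/C-1 .$$

This holds even if $\pi$ knows the pair and observes complete lifetimes.

(b) Let $K\ge1$, and suppose that $R_T(\pi,G)\le K\Phi_T(G)$ for all $G\in\mathcal N$. Then

$$R_T(\pi,F)\ge\Phi_T(F)/C-C\Lambda_T(F)\log^2(2K)-C\log^2(2T).$$

Proof: Write $\Lambda=\Lambda_T(F)$.

For (a), we may assume $\Lambda\ge2M_0$, since otherwise $G_\pm=F$ will do. As $\Lambda/2$ violates (2.1), some $a$ satisfies

$$\rho:=\rho(a^*,a)>\Lambda\Delta(a)/2+\Lambda^2/(4T).$$

Apply Lemma 5.1 to $a$ and $a^*$, taken in increasing order, with $\delta=2\rho/\Lambda$. The number $n=\lceil\Lambda^2/(4\rho)\rceil$ is at most $T$, and $(n-1)\delta^2/\rho\le1$. By (5.2), the first $n$ cycles contribute at least $n\delta/C\ge\Lambda/(2C)$.

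For (b), put $\varphi=\varphi_T(\Lambda)\ge\Phi_T(F)$ and $w_k=w(\delta_k)$. Let $b_k$ be the largest age with $\Delta(b_k)\le\delta_k$, so that $w_k=\rho(a^*,b_k)$. For $k\ge1$ put

$$s_k=(w_k-w_{k-1})/\delta_k .$$

By (2.1), $w_k\le2\Lambda\delta_k$, and so $s_k\le2\Lambda$. Fix $k$ with $s_k\ge M_0$. Let $G$ be the distribution $G_+$ of Lemma 5.1 for the ages $b_{k-1}<b_k$ and $\delta=\delta_k$.

We first bound $\Phi_T(G)$. We have $\rho_G\le2\rho$ and $|\Delta_G-\Delta|\le\eta:=C\delta_k$. The largest $G$-optimal age $a_G$ exceeds $b_{k-1}\ge a^*$. Consequently, for all $z$ and $\delta$,

$$\rho_G(a_G,z)\le2\Lambda\Delta_G(z)+4\Lambda\eta+4\Lambda^2/T,\qquad w_G(\delta)\le2w(\delta+\eta).$$

Let $l\ge1$ be the least integer for which $\Lambda'=2^l\Lambda$ satisfies $\Lambda'^2/T\ge4\Lambda\eta+4\Lambda^2/T$. Then $\Lambda_T(G)\le\Lambda'\le C2^{k/2}\Lambda$.

Consider the $i$-th term of the sum (2.2) for $G$ and $\Lambda'$. If $\delta_{l+i}\ge\eta$, it is at most $4(i+1)w_{l+i+1}/\delta_{l+i+1}$. Otherwise $w_G(\delta_{l+i})\le2w(2\eta)\le\Lambda'^2/T$, and the term is at most $(i+1)2^{-i}\Lambda'$. Hence

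$$\Phi_T(G)\le4\varphi+5\Lambda'\le C2^{k/2}\varphi .$$

Next, let $\nu_k$ be the number of cycles with $a_t>b_{k-1}$. The other cycles have the same observation law under $F$ and $G$. By the chain rule, the divergence between the laws of the two histories is at most $C\delta_kE_F\nu_k/s_k$.

Every age satisfies $\Delta+\Delta_G\ge\delta_k/2$. Apply (5.1) to $U=\sum_t\Delta(a_t)$ and $V=\sum_t\Delta_G(a_t)$, and use the assumption on $\pi$ at $F$ and $G$. Since $T\delta_k=2^k\Lambda$, we obtain

$$CK2^{k/2}\varphi\ge2^k\Lambda\exp(-C\delta_kE_F\nu_k/s_k).$$

Thus $\delta_kE_F\nu_k\ge(k+1)s_k/C$ whenever $k\ge k_0:=C\log(2K\varphi/\Lambda)$.

An age above $b_{k-1}$ has $\Delta>\delta_{k-1}$, so $\sum_k\delta_k\nu_k\le4\sum_t\Delta(a_t)$. It follows that

$$R_T(\pi,F)\ge\frac1C\sum_{k\ge k_0,\ s_k\ge M_0}(k+1)s_k. \tag{5.3}$$

It remains to compare this sum with $\varphi$. Summation by parts gives

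$$\varphi\le C\Lambda+C\sum_{k\ge1}(k+1)s_k .$$

We have $s_k=0$ once $\delta_{k-1}\ge1/c$, so the terms with $s_k<M_0$ total at most $C\log^2(2T)$. The terms with $k<k_0$ total at most $C\Lambda\{\log^2(2K)+\log^2(\varphi/\Lambda)\}$. For any $\varepsilon>0$ there is a $C_\varepsilon$ with $\Lambda\log^2(\varphi/\Lambda)\le\varepsilon\varphi+C_\varepsilon\Lambda$. Taking $\varepsilon$ small proves (b). Q.E.D.

**Remark 5.1.** By Theorem 4.1, $\pi_T$ satisfies the assumption of (b) with a fixed $K$. In the case of Remark 4.1(ii), $k_0$ is bounded in $T$, and $s_k$ is of order $T^{1/3}$ for each fixed $k$. So (5.3) shows that all policies satisfying that assumption with a fixed $K$ have regret of exact order $T^{1/3}$ at $F$ itself. Because of its last term, (b) does not settle the order of the regret when $\Phi_T=O(\log^2T)$.

## 6. Age Replacement with Unrestricted Ages

We now allow all ages in $[0,\infty]$, where $\infty$ means running to failure, and the horizon is unknown. For $0<EX<\infty$, the definitions of $h,g,\Delta$ and $R_T$ are unchanged. Put $\xi_t(a)=A_t(a)-gB_t(a)$.

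**Theorem 6.1.** Let $\psi\ge1$ be a Borel function with $\psi(x)/x\to\infty$ as $x\to\infty$. There is a policy $\pi^*$, depending only on $c$ and $\psi$, such that the following hold for every $F$ with $EX>0$ and $E\psi(X)<\infty$.

(a) $R_T(\pi^*,F)=o(\sqrt T)$.

(b) $\sum_{t\le T}A_t(a_t)\big/\sum_{t\le T}B_t(a_t)\to g$ almost surely.

(c) If the optimal age $a^*$ is unique, then

$$E\Big|\sum_{t\le T}\{\xi_t(a_t)-\xi_t(a^*)\}\Big|=o(\sqrt T).$$

If also $\sigma^2=\operatorname{Var}\xi_1(a^*)<\infty$, then $T^{-1/2}\sum_{t\le T}\xi_t(a_t)$ converges in law to the normal distribution with mean $0$ and variance $\sigma^2$.

Proof: Divide time into blocks of lengths $S=1,2,4,\dots$. In each block, run the first $n=\lceil S^{1/3}\rceil$ units to failure and form $\hat\alpha,\hat\beta$ from them. Put

$$y=n^{1/8},\qquad\eta=n^{-1/16}+\sup_{x\ge y}\frac x{\psi(x)},\qquad\tilde h(a)=\frac{\hat\beta(\min(a,y))}{\hat\alpha(a)} .$$

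Let $\mathcal A=\{a\in[0,\infty]:\tilde h(a)\ge\sup\tilde h-\eta\}$. If $\mathcal A\subset[0,2^l]$ for some integer $l\ge0$, take the least such $l$. Then use $\pi_S$ for the rest of the block, with $2^l$ as the unit of age. If there is no such $l$, use the age $\infty$ for the rest of the block.

Call the block *good* if the empirical distribution of its first $n$ lifetimes is uniformly within $n^{-1/4}$ of $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this fails with probability $O(e^{-2\sqrt n})=o(1/S)$. In a good block,

$$\sup_a|\tilde h(a)-\beta(a)/\alpha(a)|=O\big(n^{-1/8}+E(X-y)^+\big)=o(\eta),$$

because $E(X-y)^+\le\eta\,E[\psi(X);X\ge y]$. So for large $S$, the set $\mathcal A$ of a good block contains every optimal age.

If $\infty$ is optimal, a large good block has no regret. Otherwise $\beta/\alpha$ is bounded away from $h$ for large ages. Since $\eta\to0$, the index $l$ of a large good block then lies in a finite set depending only on $F$, and Theorem 4.2 applies to each possible value. The first $n$ cycles and the bad event contribute $O(S^{1/3})$. Each block therefore has regret $o(\sqrt S)$, and summing proves (a).

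By (a), $\sum_tE\Delta(a_t)/t<\infty$. Kronecker's lemma gives $\sum_{t\le T}\Delta(a_t)=o(T)$ almost surely. We have $|\xi_t(a_t)|\le1+gX_t$, with $X_t$ integrable and independent of the past. Truncation to $\{X_t\le t\}$ and the martingale strong law give $\sum_{t\le T}\xi_t(a_t)=o(T)$ almost surely. Since $A_t\ge c$, (b) follows.

For (c), it suffices to bound the contribution of a block, or of an initial part of it, by $o(\sqrt S)$ in $L^1$. The first $n$ cycles and the bad event again contribute $O(S^{1/3})$. If $a^*=\infty$, the other terms vanish for large $S$.

If $a^*<\infty$, the other terms involve ages in a fixed bounded interval. Each has conditional mean $g\Delta(a_t)$ and conditional second moment $O(\rho(a_t,a^*))$. By Lemma 2.1 and uniqueness, for every $r>0$ there is a $C_r$ with $\rho(a,a^*)\le r+C_r\Delta(a)$ on that interval. So the martingale part has variance $o(S)$, and the sum of the conditional means has expectation $o(\sqrt S)$. The last assertion follows from the central limit theorem for the independent variables $\xi_t(a^*)$. Q.E.D.

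**Remark 6.1.** By the theorem of de la Vallée Poussin, every uniformly integrable family of distributions admits a common $\psi$. Thus Theorem 6.1 covers all the distributions of Section 5 of [12], without compactness or continuity.

Call a policy *of forced-choice type* if it runs the unit to failure in a set of cycles selected independently of the lifetimes, and uses no other cycles for learning. The policy of [12] is of this type. Let $\mathcal F$ be the space of distributions on $[0,1)$ with positive mean, under the total variation metric. It is an open subset of a complete metric space, so its meagre subsets have empty interior.

**Theorem 6.2.** Let $\pi$ be any policy, and let $\varepsilon_T>0$ tend to $0$.

(a) The $F\in\mathcal F$ with $R_T(\pi,F)=O(\varepsilon_T\sqrt T)$ form a meagre set.

(b) Suppose that $\pi$ is of forced-choice type. Within the nonempty open set of $F\in\mathcal F$ for which running to failure is not optimal, those with $R_T(\pi,F)=O(\varepsilon_TT^{2/3})$ form a meagre set.

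(c) There is an $F$ with finite positive mean for which $R_T(\pi,F)$ is not $O(\varepsilon_TT)$.

Proof: On $\mathcal F$ all ages $a\ge1$ are equivalent, so Section 5 applies. Call $F$ *tied* if two of its optimal ages have positive distance $\rho$. We first show that tied distributions are dense.

Let $a^\circ>0$ be the smallest optimal age of $F$. For $0<x<a^\circ$ put $h_x=\max_{a\le x}\beta(a)/\alpha(a)$. Then $0<h_x<h$ and $P(X\ge x)>0$, and $h_x\to h$ as $x\uparrow a^\circ$.

Replace $X$ by $\min(X,x)$ with probability $\theta$. This leaves the ages $a\le x$ unaffected. For $a>x$ it changes $h_x\alpha(a)-\beta(a)$ into

$$(1-\theta)\{h_x\alpha(a)-\beta(a)\}+\theta\{h_x-\beta(x)\}.$$

The first bracket attains a minimum $-\gamma$ at some $a>x$, where $0<\gamma\le h-h_x$. The second is at least $h_x\bar cP(X\ge x)$. Choose $\theta\in(0,1)$ so that the minimum of the displayed expression is $0$. The new distribution has an optimal age $\le x$, an optimal age $>x$, and an atom at $x$, so it is tied. Its distance from $F$ is at most $\theta P(X\ge x)\le\gamma/(h_x\bar c)$, which tends to $0$.

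For (a), note that $R_T(\pi,\cdot)$ is continuous on $\mathcal F$. Hence each set

$$\{F:R_T(\pi,F)\le k\varepsilon_T\sqrt T\ \text{ for all }T\ge k\}$$

is closed. Suppose that one of them has an interior point. Then it has a tied interior point $F$. For large $T$, apply Lemma 5.1 to the two optimal ages with $\delta=T^{-1/2}$. The distributions $G_\pm$ tend to $F$. By (5.2), their regrets sum to at least a positive constant times $\sqrt T$. This is a contradiction.

For (b), argue in the same way with $\delta=T^{-1/3}$. If the expected number of forced cycles up to $T$ is at most $T^{2/3}$, then (5.2) gives regret of order at least $T^{2/3}$ at $G_+$ or $G_-$. Otherwise the forced cycles alone give $R_T(\pi,F)\ge g\Delta(1)T^{2/3}$.

For (c), we may assume that $R_T=o(T)$ at every finitely supported distribution with positive mean. We construct such distributions $F_j$, starting from the unit mass at $1$. The largest atom $x_j$ of $F_j$ has mass $p_j$ and is an optimal age, with ratio $h_j$.

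Under $F_j$, every age above $x_j$ has $\Delta=h_j\bar cp_j>0$. So we can choose $T_j>T_{j-1}$ with $\varepsilon_{T_j}\le p_j/j$ such that, with $F_j$-probability at least $3/4$, at least half of the first $T_j$ ages are at most $x_j$. Put $p_{j+1}=\min(p_j/2,\,1/(4T_j))$. Obtain $F_{j+1}$ by moving mass $p_{j+1}$ from $x_j$ to the point $x_{j+1}>x_j$ at which the new ratio $\beta/\alpha$ equals $h_j+p_j$.

The limit $F$ has mean at most $\lim h_j<\infty$, and lies within $p_{j+1}$ of $F_j$ in total variation. The event above thus has $F$-probability at least $1/2$. Under $F$, every age $a\le x_j$ has $\Delta(a)\ge cp_j$. Hence

$$R_{T_j}(\pi,F)\ge gcp_jT_j/4\ge(gc/4)\,j\,\varepsilon_{T_j}T_j .$$

Q.E.D.
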